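# Hiring Under Uncertainty: An Efficient Approximation Scheme and Strong NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hiring under uncertainty problem, an employer has $k$ positions, time for $t$ sequential offers, and $n$ candidates with known values who accept independently with known probabilities. Raghavan, Purohit and Gollapudi gave a 2-approximation to the best adaptive strategy and conjectured that the problem is NP-hard. Later work yields approximation schemes whose running times are polynomials of degree growing with $1/\varepsilon$. We give a deterministic algorithm that, for all $k$ and $t$, obtains a $1-\varepsilon$ fraction of the adaptive optimum using $O(n^3)+2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ arithmetic operations. We also prove the conjecture. The problem is strongly NP-hard for every fixed $k\ge2$, even when all values lie in $[1,3]$, and it has no fully polynomial approximation scheme unless P = NP.

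## 1. Introduction

An employer who has finished interviewing must still decide whom to approach first. An offer to an excellent candidate may be declined and waste time, while an offer to a safe candidate uses up a position. Each answer changes the balance between the time and the positions that remain, so a good plan must react to the answers.

Raghavan et al. (2019) formalized this trade-off and showed that making offers in order of value can secure half of the optimum. They also showed that such strategies can fall short of the optimum by a constant factor. Unrestricted strategies do better, but their decision trees can be exponentially large. In this paper we ask: *how much computation does it take to come within a factor $1-\varepsilon$ of the best adaptive strategy?*

We use their sequential model. Candidate $i\in\{1,\dots,n\}$ has value $v_i\ge0$ and is *active*, meaning willing to accept, with probability $p_i$, independently of the others. The data are rational. A strategy makes at most $t$ offers to distinct candidates, one at a time, and sees each answer before choosing the next offer. Anyone who accepts is hired, and no offers are made after $k$ hires. The value of a strategy is the expected total value of its hires, and $\mathsf{opt}$ is the largest value of any strategy. We may assume $1\le k\le t\le n$ and $p_i>0$.

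### 1.1 Our Contributions

- In Section 2, we give an efficient polynomial-time approximation scheme (EPTAS). It deterministically computes a strategy of value at least $(1-\varepsilon)\mathsf{opt}$ in $O(n^3)+2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ arithmetic operations (Theorem 5). In particular, a ratio of $1-O((\log\log n)^2/\log n)$ is achievable in polynomial time.
- In Section 3, we show that the problem is strongly NP-hard for every fixed $k\ge2$ (Theorem 10). This settles the conjecture of Raghavan et al., who solved the case $k=1$ in polynomial time.
- The same reduction rules out a fully polynomial scheme (FPTAS) unless P = NP. Under the Exponential Time Hypothesis (ETH), it also rules out running time $2^{\varepsilon^{-c}}$ times a polynomial, for some constant $c>0$. Under ETH, then, the singly exponential form of our running time is necessary. We do not determine the best power of $1/\varepsilon$.

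### 1.2 Related Work

Epstein and Ma (2024) improved the guarantee of $1/2$ to $1-e^{-k}k^k/k!$ by rounding a linear program. Fu et al. (2018) gave a polynomial-time approximation scheme (PTAS), running in time $n^{2^{O(\varepsilon^{-3})}}$, for a class of stochastic dynamic programs that includes hiring with constant $k$. Together these results yield a PTAS for all $k$; Epstein and Ma use this combination for the related ProbeTop-$k$ problem. Segev and Stein (2026) give a PTAS designed for sequential hiring. In these schemes the degree of the polynomial grows with $1/\varepsilon$. Segev and Singla (2021) give EPTASs for other probing problems, including adaptive ProbeMax and non-adaptive ProbeTop-$k$.

Our algorithm borrows several ideas. Treating a block of unlikely events as one action goes back to Bhalgat et al. (2011) and is central to Fu et al., from whom we also take the truncation of paths with large total probability. Replacing rare events by comparable streams is in the spirit of the Poisson approximation of Li and Yuan (2013). Dynamic programs over counts of similar items appear, for example, in Dütting et al. (2023). Separating small and large $k$ follows Segev and Singla, and Epstein and Ma. What we add is a way to fix all blocks in advance by sorting. This removes the search over decision trees and over assignments of candidates to their nodes.

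NP-hardness is known for some related ordering problems, such as optimal stopping with three-point distributions (Agrawal et al., 2020) and selecting unreliable jobs with individual costs (Agnetis et al., 2025). The hiring problem has neither a third outcome nor individual costs, and we know of no earlier hardness result for it.

## 2. Hiring Problem: How to fill $k$ positions almost optimally?

Fix $k$, and write $\mathsf{opt}_t(\mathcal C)$ for the optimum with candidate set $\mathcal C$ and deadline $t$. Strategies may be randomized, which does not change the optimum.

Call $w_i=p_iv_i$ the *weight* of candidate $i$. The decision to make an offer is independent of the answer to that offer. So if $O$ is the random set of candidates who receive offers,

$$
\text{value}=\mathbb E\Big[\sum_{i\in O}w_i\Big],\qquad \mathbb E\Big[\sum_{i\in O}p_i\Big]\le k. \tag{1}
$$

We therefore describe a candidate by its probability and weight, and say that an offer to $i$ *earns* $w_i$ whatever the answer. Every $w_i$ is at most the optimum. The expected future earnings after any history are also at most the optimum, since the continuation is itself a feasible strategy.

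### 2.1 Special case: Few distinct probabilities

Suppose the candidates are divided into $L$ lists, where the members of each list share one acceptance probability and are sorted by non-increasing weight. Call a strategy *ordered* if each offer goes to the first unused member of some list.

**Lemma 1.** *For such an instance, some deterministic ordered strategy is optimal.*

*Proof.* Take an optimal deterministic strategy, and redirect its $j$th offer within each list to the $j$th member of that list. The distribution of the answers is unchanged. Every sequence of answers earns at least as much as before, since the first $j$ members of a list have the largest total weight of any $j$ members. ∎

A dynamic program that records the progress along each list and the number of open positions solves this case with at most $(k+1)(t+1)^L$ states. To obtain an EPTAS, we must make both the number of lists and the number of steps along each list independent of $t$.

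### 2.2 General Problem: Arbitrary probabilities

Let $1/\varepsilon\ge20$ be an integer. Rounding probabilities to powers of $1+\varepsilon$ would leave about $\varepsilon^{-1}\log t$ lists. However, the candidates in most of these lists accept often enough that they use a negligible share of the time. We can afford to split them into many small pieces with a common probability, which merges their lists into one.

**Lists.** Set

$$
\rho=\frac{k}{\varepsilon^2t},\qquad J=\Big\lceil\log_{1+\varepsilon}\frac{k}{\varepsilon^4}\Big\rceil,\qquad L=2J+3 .
$$

The *grid* consists of the numbers $\min\{1,(\varepsilon/t)(1+\varepsilon)^j\}$ and $\min\{1,\varepsilon(1+\varepsilon)^j\}$ for $0\le j\le J$. Candidate $i$ is *medium* if $\rho/\varepsilon\le p_i\le\varepsilon$.

- If $i$ is medium, let $\hat p_i=\rho$ and $r_i=\lceil(1+\varepsilon)p_i/\rho\rceil$.
- Otherwise, let $\hat p_i$ be the smallest grid point that is at least $p_i$, and let $r_i=1$.

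The medium candidates form one list, and the others are grouped by $\hat p_i$. This gives at most $L$ lists. Sort each by non-increasing $w_i/r_i$.

**Batches.** Set

$$
\beta=\varepsilon/L,\qquad R=2\lceil(1+k/\varepsilon)/\beta\rceil,
$$

and define the *load* of candidate $i$ as $p_i+1/t$. Cut each list into consecutive batches greedily: start a batch with the next candidate, and extend it as long as its total load stays at most $\beta$. Each batch is a singleton or has load at most $\beta$. Any two consecutive batches have total load greater than $\beta$. Keep only the first $R$ batches of each list.

To *run* a batch $b$ is to make offers to its members in order until one accepts or the batch ends. This produces a hire with probability $\alpha_b$ and earns $\omega_b$ in expectation, where

$$
\alpha_b=1-\prod_{i\in b}(1-p_i),\qquad
\omega_b=\sum_{i\in b}w_i\prod_{\substack{j\in b\\ j\text{ before }i}}(1-p_j)\ \ge\ (1-\varepsilon)\sum_{i\in b}w_i. \tag{2}
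$$

A *batch strategy* repeatedly chooses a list and runs its next batch, as long as a position is open. Running $b$ is charged $|b|$ time steps, and the total charge may not exceed $t$. Every batch strategy is feasible for the original instance.

**Dynamic Program.** Let the vector $a$ record how many batches of each list have been run. It determines the time charged so far. With $\ell$ open positions, the best value of a continuation satisfies $S(a,0)=0$ and

$$
S(a,\ell)=\max\Big\{0,\ \max_c\big[\omega_b+\alpha_bS(a+\mathbf e_c,\ell-1)+(1-\alpha_b)S(a+\mathbf e_c,\ell)\big]\Big\}. \tag{3}
$$

Here $c$ ranges over the lists whose next batch $b$ exists and fits in the remaining time, and $\mathbf e_c$ is the $c$th unit vector. Since batches are disjoint and answers are independent, (3) finds the best batch strategy, even among randomized and history-dependent ones.

> **Procedure 1** BatchHire$(\mathcal C,k,t,\varepsilon)$
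>
> 1. Divide the candidates into lists, and sort each list by $w_i/r_i$.
> 2. Cut each list into batches, and keep the first $R$.
> 3. Compute $\alpha_b$ and $\omega_b$ for each remaining batch.
> 4. Solve (3), and return the strategy attaining $S(\mathbf 0,k)$.

For the analysis, let $\hat{\mathcal C}$ be the instance in which candidate $i$ is replaced by $r_i$ independent *pieces*, each with probability $\hat p_i$ and weight $w_i/r_i$. An offer to a piece takes a full time step. Let $q_i=1-(1-\hat p_i)^{r_i}$ be the probability that some piece of $i$ is active. Then

$$
p_i\le q_i\le r_i\hat p_i\le\max\{\varepsilon/t,\ (1+2\varepsilon)p_i\}. \tag{4}
$$

For a non-medium candidate, this holds because the grid covers the probabilities in $[\varepsilon/t,\rho/\varepsilon]$ and $[\varepsilon,1]$ with ratio $1+\varepsilon$. For a medium candidate, $r_i\rho\le(1+\varepsilon)p_i+\rho\le(1+2\varepsilon)p_i$. Also $q_i\ge1-e^{-(1+\varepsilon)p_i}\ge p_i$, since $-\ln(1-p)\le p+p^2$ for $p\le1/2$.

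We first compare $\mathcal C$ with $\hat{\mathcal C}$, and then compare $\hat{\mathcal C}$ with batch strategies.

#### 2.2.1 From candidates to pieces

**Lemma 2.** *For any instance and any deadlines $t'\le t''$, we have $\mathsf{opt}_{t'}\ge(t'/t'')\,\mathsf{opt}_{t''}$.*

*Proof.* Choose $t'$ of the $t''$ time steps uniformly at random, and simulate an optimal strategy for deadline $t''$. At the chosen steps, make the offer. At the other steps, generate the answer by a coin with the same probability. Real hires never outnumber simulated hires. The simulated run is independent of the chosen steps, so each of its offers is really made with probability $t'/t''$. ∎

Let $t^\pm=t\pm\lfloor\varepsilon t\rfloor$.

**Lemma 3.** $\mathsf{opt}_{t^-}(\hat{\mathcal C})\ge(1-8\varepsilon)\,\mathsf{opt}_t(\mathcal C)$.

*Proof.* Let $\pi$ be optimal for $\mathcal C$, with value $\mathsf{opt}$. We simulate $\pi$ on $\hat{\mathcal C}$, at first ignoring feasibility. When $\pi$ makes an offer to $i$, there are two cases.

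- Suppose $p_i\ge\varepsilon/t$. With probability $p_i/q_i$, make offers to the pieces of $i$ until one accepts or none remain; otherwise make no offers. Report acceptance to $\pi$ exactly when a piece accepts. The expected number of offers is $(p_i/q_i)(q_i/\hat p_i)=p_i/\hat p_i$. By (4), the expected earnings are $w_ip_i/(r_i\hat p_i)\ge(1-2\varepsilon)w_i$.
- Suppose $p_i<\varepsilon/t$. Then $i$ has one piece, with probability $\varepsilon/t$. Make an offer to it, earning $w_i$. If it accepts, report acceptance with probability $p_i/\hat p_i$. In all other cases report rejection.

In both cases, acceptance is reported with probability $p_i$ and the step never earns more than $w_i$. By (1), the simulation earns at least $(1-2\varepsilon)\mathsf{opt}$ in expectation.

Call a step *bad* if (a) a piece accepts but rejection is reported, or (b) the total number of offers to pieces of medium candidates exceeds $\varepsilon t$. Event (a) occurs during the run with probability at most $t\cdot\varepsilon/t=\varepsilon$. By (1), the expected number of offers to medium pieces is at most $k/\rho=\varepsilon^2t$. So (b) also occurs with probability at most $\varepsilon$.

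Stop immediately after (a), or immediately before the offer that would cause (b). The resulting strategy makes at most $t^+$ offers. Before each offer, its number of hires equals the number of acceptances reported to $\pi$, which is less than $k$. It is therefore feasible for deadline $t^+$.

The first bad step earns at most $\mathsf{opt}$. Conditioned on the history through that step, the later steps earn at most $\mathsf{opt}$ in expectation. Stopping thus costs at most $2\varepsilon\cdot2\,\mathsf{opt}$, and $\mathsf{opt}_{t^+}(\hat{\mathcal C})\ge(1-6\varepsilon)\mathsf{opt}$. Finally, apply Lemma 2 with $t^-/t^+\ge1-2\varepsilon$. ∎

#### 2.2.2 From pieces to batches

We now simulate a strategy for the pieces by running a batch as soon as its first piece is requested. The real process is then ahead of the simulated one by at most one batch per list.

**Lemma 4.** $S(\mathbf 0,k)\ge(1-5\varepsilon)\,\mathsf{opt}_{t^-}(\hat{\mathcal C})$.

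*Proof.* In each full list, replace every candidate by its pieces, placed consecutively. The pieces in a list have equal probabilities and non-increasing weights. By Lemma 1, some deterministic ordered strategy is optimal for $\hat{\mathcal C}$ with deadline $t^-$.

*Truncation.* Stop this strategy when it is about to use a discarded batch. At that point it has made offers to all pieces of $R$ batches of some list. These batches have load at least $R\beta/2\ge1+k/\varepsilon$ and contain at most $t$ candidates, so their probabilities $p_i$ sum to at least $k/\varepsilon$. By (4), so do the probabilities of their pieces. By (1) and Markov's inequality, this happens with probability at most $\varepsilon$. The truncated strategy $\hat\pi$ therefore has value at least $(1-\varepsilon)\mathsf{opt}_{t^-}(\hat{\mathcal C})$.

*Simulation.* Couple the two instances, independently for each $i$, as follows. Draw the states of the pieces of $i$. If one of them is active, make $i$ active with probability $p_i/q_i$; otherwise $i$ is inactive. Then $i$ is active with probability $p_i$, and every active candidate has an active piece.

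Say that $\hat\pi$ *opens* a batch when it makes an offer to the first piece of that batch. Our batch strategy simulates $\hat\pi$, runs each batch at the moment it is opened, and stops after $k$ real hires. After running a batch, it samples the states of the batch's pieces conditionally on the answers received, and supplies them to $\hat\pi$ on request. Members of the batch that received no offer will never receive one, so fresh coins can stand in for their states. We may therefore analyze both strategies under the coupling.

*Deadline.* Call a member of an opened batch *pending* if $\hat\pi$ has made no offer to any of its pieces. Pending candidates occur only in the last opened batch of each list, and only if that batch is not a singleton. Their total load is thus at most $L\beta=\varepsilon$, and in particular there are at most $\lfloor\varepsilon t\rfloor$ of them. At most $t^-$ members of opened batches are not pending. The total charge is at most $t$.

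*Value.* Condition on the answers seen by $\hat\pi$ just before it opens a batch $b$. Consider two events concerning the previously opened batches.

1. Some pending candidate is active. This has probability at most $\varepsilon$.
2. Some partly used candidate has an unused active piece. There is at most one partly used candidate, and it is medium. By (4), this has probability at most $(1+2\varepsilon)\varepsilon\le2\varepsilon$.

If neither event occurs, every active candidate in a previously opened batch has a piece that has already accepted an offer of $\hat\pi$. There are fewer than $k$ such pieces, so the batch strategy has an open position and runs $b$.

The states of the members of $b$ are independent of the conditioning and of both events. By (2), the batch strategy earns at least $(1-3\varepsilon)(1-\varepsilon)\sum_{i\in b}w_i$ from $b$ in conditional expectation. The strategy $\hat\pi$ earns at most $\sum_{i\in b}w_i$ from $b$, and earns nothing from batches it does not open. Summing over batches gives value at least $(1-3\varepsilon)(1-\varepsilon)^2\,\mathsf{opt}_{t^-}(\hat{\mathcal C})$, which proves the lemma. ∎

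#### 2.2.3 An approximation scheme for every $k$

For large $k$ we use two published results. Epstein and Ma (2024, Theorem 1 and Corollary 2) show that some non-adaptive strategy has value at least $(1-e^{-k}k^k/k!)\,\mathsf{opt}$. Raghavan et al. (2019, Section 2.2.2) give a deterministic dynamic program $\mathsf{seqalg}$, using $O(nkt)$ operations after sorting, whose value is at least that of every non-adaptive strategy.

**Theorem 5.** *Given an instance of the sequential hiring problem and $\varepsilon\in(0,1/2)$, one can deterministically compute a strategy of value at least $(1-\varepsilon)\mathsf{opt}$, together with its value, in*

$$
O(n^3)+2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}
$$

*arithmetic operations. If $k\le\varepsilon^{-2}$, the first term can be replaced by $O(n\log n)$. All numbers used have bit length polynomial in the input length and $1/\varepsilon$.*

*Proof.* If $k>\varepsilon^{-2}$, use $\mathsf{seqalg}$. By Stirling's bound, $e^{-k}k^k/k!\le1/\sqrt{2\pi k}<\varepsilon$.

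Otherwise run Procedure 1 with accuracy $\varepsilon'=1/\lceil13/\varepsilon\rceil$. By Lemmas 3 and 4, its value is at least $(1-13\varepsilon')\mathsf{opt}\ge(1-\varepsilon)\mathsf{opt}$. Steps 1–3 take $O(n\log n+L)$ operations. We have $L=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $R=\varepsilon^{-O(1)}$, so Step 4 takes $O(Lk(R+1)^L)=2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ operations.

Each entry of (3) is the value of a deterministic strategy, so its denominator divides the product of the input denominators. The grid points and batch data also have polynomial bit length. ∎

## 3. A Lower Bound for Filling Two Positions

We now show that the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP. Apart from $p_i,v_i,w_i,k,t$, the notation of this section is independent of Section 2.

With two positions, the problem becomes easy after the first acceptance. The difficulty lies in ordering the offers made before it. In our instance all candidates but one accept with probability proportional to a small number $\eta$. The terms of order $\eta$ in the value determine who receives these offers. Their order first matters in the terms of order $\eta^3$, which we arrange to be close to a sum of squares.

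### 3.1 The instance

In 3-Partition we are given positive integers $a_1,\dots,a_{3m}$ and $b$, with $b/4<a_i<b/2$ and $\sum_ia_i=mb$. We must decide whether the $a_i$ can be split into $m$ groups of sum $b$. This is NP-complete even when the numbers are written in unary (Garey and Johnson, 1979). After multiplying all numbers by 3, we may assume $a_i\ge3$. Define

$$
\begin{aligned}
h&=12mb^3, & B&=h+b, & \delta&=\frac1{B+1}, & y&=1+\delta,\\
\theta&=\frac{y}{2(B+y)}, & \gamma&=mB+\theta h, & d&=16m^3B^4, & g&=\delta\big(B(d-\tfrac12)-\gamma\big),\\
\Lambda&=mB+3d, & \eta&=\frac{\delta}{128\Lambda^4}, & \mu&=\eta\Lambda .
\end{aligned}
$$

These choices give

$$
\theta h\le1,\qquad 0\le g\le d,\qquad g\eta\le\delta/2,\qquad \mu\le1/128,\qquad \mu^2\le\delta\eta/128. \tag{5}
$$

The set $X$ contains $3m$ *number candidates* with sizes $x_i=a_i$ and $m$ *separators* with size $x_i=h$. Their total size is $mB$. For $i\in X$, put $\xi_i=\delta\theta x_i/(yd)\in[0,1]$. The full candidate set is as follows.

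| Type | Number | Probability | Value |
|---|---|---|---|
| $i\in X$ | $4m$ | $\eta x_i$ | $2+\xi_i$ |
| $D$ | $d$ | $\eta y$ | $1+(2-g\eta)/y$ |
| $Z$ | $d$ | $\eta$ | $3$ |
| $F$ | $1$ | $1$ | $1$ |

Let $k=2$, $N=4m+d$ and $t=N+1$. All values lie in $[1,3]$. The number of candidates, and all numerators and denominators, are bounded by a polynomial in $m$ and $b$.

Call the candidates other than $F$ *risky*. Their probabilities sum to at most $\mu$. For any risky candidate, define its size $x_i=p_i/\eta$, its surplus $s_i=v_i-1\in[0,2]$, and $u_i=p_is_i$. For $i\in X$ we have

$$
\begin{aligned}
&w_i\ge6\eta, && w_D\ge(3+\delta/2)\eta, && w_Z=3\eta,\\
&u_i\ge3\eta, && u_D=2\eta-g\eta^2\ge\eta, && u_Z=2\eta.
\end{aligned} \tag{6}
$$

The weights favor $D$ over $Z$ while both positions are open. After one acceptance, a further risky hire displaces $F$, and the preference is reversed.

### 3.2 The structure of good strategies

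Let $\sigma$ be a sequence of at most $N$ distinct risky candidates, indexed by their positions in $\sigma$. Consider the strategy that follows $\sigma$ until someone accepts and then continues optimally, or hires $F$ if everyone in $\sigma$ rejects. Let $V(\sigma)$ be its value.

Write $Q_j=\prod_{i<j}(1-p_i)$, and let $G_j$ be the optimal value of the continuation when the first acceptance is at position $j$. Then

$$
V(\sigma)=1+\sum_jQ_jw_j+\sum_jQ_jp_j(G_j-1). \tag{7}
$$

For a set $T$ of risky candidates, let $M(T)$ be the expected largest surplus of an active member, counting zero if there is none. Integrating the Bonferroni inequalities over surplus thresholds in $[0,2]$ gives

$$
0\le M(T)-\sum_{i\in T}u_i+\sum_{\{i,j\}\subseteq T}p_ip_j\min(s_i,s_j)\le\frac{\mu^3}{3}, \tag{8}
$$

$$
\sum_{i\in T}u_i-\mu^2\le M(T)\le\sum_{i\in T}u_i\le2\mu. \tag{9}
$$

The continuation can always hire $F$, and it cannot do better than the best active candidate. Hence $1\le G_j\le1+2\mu$, and $V(\sigma)\ge1$.

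Call $\sigma$ *regular* if it is a permutation of $X\cup D$. The *opening* of a deterministic strategy is the sequence of risky candidates it approaches when all risky candidates are inactive.

**Lemma 6.** *(a) A deterministic strategy of value at least $1/2$ has an opening $\sigma$ of length at most $N$, and its value is at most $V(\sigma)$.*

*(b) If $\sigma^*$ is regular and $\sigma$ is not, then $V(\sigma)\le V(\sigma^*)-\delta\eta/4$.*

*Consequently, $\mathsf{opt}$ is the maximum of $V$ over regular sequences.*

*Proof.* (a) If the strategy does not approach $F$ when all risky candidates are inactive, its value is at most $6\mu<1/2$. So it does, and $|\sigma|\le N$. Since $F$ always accepts, its offer can be postponed to the end of every run without changing who is hired. The modified strategy follows $\sigma$ until the first acceptance, so its value is at most $V(\sigma)$.

(b) Write $w(\sigma)$ for the total weight of $\sigma$. Since $Q_j\ge1-\mu$ and $w(\sigma)\le3\mu$, equation (7) gives

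$$
-3\mu^2\le V(\sigma)-1-w(\sigma)\le2\mu^2 .
$$

A sequence that is not regular omits some $j\ge1$ members of $X\cup D$ and includes at most $j$ members of $Z$. By (6), $w(\sigma)\le w(\sigma^*)-\delta\eta/2$. Finally, $5\mu^2\le\delta\eta/4$ by (5). ∎

Now fix a regular $\sigma$. Let $p'_j,x'_j,s'_j,u'_j$ denote the parameters of the $j$th candidate if it belongs to $X$, and those of a member of $Z$ if it belongs to $D$. Define

$$
\Phi(\sigma)=\sum_{i<j<l}x_i\,x'_j\,x'_l\min(s'_j,s'_l)\;-\;g\sum_{i<j,\ j\in D}x_i .
$$

The quantity $V_0=2-\prod_{j}(1-p_j)+\sum_ju_j$ is the same for all regular sequences.

**Lemma 7.** *For every regular $\sigma$, we have $|V(\sigma)-V_0+\eta^3\Phi(\sigma)|\le2\mu^4$.*

*Proof.* We first determine $G_j$. With one open position, it is optimal to choose a set of candidates and approach them in decreasing order of value (Raghavan et al., 2019, Section 2.1). A set without $F$ has value at most $3\mu<1$. Hence $G_j=1+\max_TM(T)$, where $T$ ranges over sets of at most $N-j$ remaining risky candidates.

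Exactly $N-j$ members of $X\cup D$ remain. By (6), adding a candidate to $T$, or exchanging a member of $D\cup Z$ for a member of $X$, raises $\sum_{i\in T}u_i$ by at least $\eta>\mu^2$. By (9), it also raises $M(T)$. So an optimal $T$ has size $N-j$ and contains all remaining members of $X$. In particular, it has at most $d$ other members.

If $W\ge0$ is the largest active surplus among the other members of $T$, the marginal contribution of $i$ to $M(T)$ is

$$
p_i\,\mathbb E[(s_i-W)^+]=\mathbb E[(u_i-p_iW)^+].
$$

Since $u_Z\ge u_D$ and $p_Z\le p_D$, replacing a member of $D$ by an unused member of $Z$ does not decrease $M$. Thus $G_j-1$ is the value of $M$ on the candidates after position $j$, taken with their primed parameters.

Substitute (8) into (7). Use $w_j=p_j+u_j$ and $\sum_{i<j}Q_ip_i=1-Q_j$, and note that $u'_j-u_j$ equals $g\eta^2$ on $D$ and zero on $X$. Up to an error of $\mu^4/3$, the value $V(\sigma)$ equals

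$$
V_0+g\eta^2\sum_{j\in D}(1-Q_j)-\sum_{i<j<l}Q_i\,p_i\,p'_j\,p'_l\min(s'_j,s'_l).
$$

Replacing $1-Q_j$ by $\sum_{i<j}p_i$ changes this by at most $g\eta^2d\mu^2/2\le\mu^4/2$. Replacing $Q_i$ by 1 in the last sum changes it by at most $\mu^4/3$. The result is $V_0-\eta^3\Phi(\sigma)$. ∎

### 3.3 Recovering a partition

For $i\in X$, let $e_i$ be the number of members of $D$ before $i$ in $\sigma$. Let $S_i$ be the total size of the members of $X$ after $i$. Define

$$
z_i=Be_i+S_i+\theta x_i-\gamma,\qquad \Psi(\sigma)=\sum_{i\in X}x_iz_i^2 .
$$

**Claim 8.** *There is a polynomial-time computable number $\Phi_0$ such that, for every regular $\sigma$,*

$$
\Phi(\sigma)=\Phi_0+\frac{\delta}{2B}\big(\Psi(\sigma)+E(\sigma)\big),\qquad\text{where } |E(\sigma)|\le\frac{\Psi(\sigma)}4+1 .
$$

The proof counts triples and completes a square; it is given in Appendix A.

Say that $\sigma$ *encodes a partition* if, for each $j=1,\dots,m$, the number candidates after the $j$th separator have total size $(m-j)b$. In that case the separators cut the number candidates into $m$ groups of sum $b$.

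**Lemma 9.** *If a regular $\sigma$ does not encode a partition, then $\Psi(\sigma)\ge h$. If the 3-Partition instance has a solution, then some regular $\sigma$ has $\Psi(\sigma)\le h/3$.*

*Proof.* Let $i$ be the $j$th separator, and let $A_j\in[0,mb]$ be the total size of the number candidates after it. Then $S_i=(m-j)h+A_j$, so

$$
z_i=B(e_i-j)+A_j-(m-j)b. \tag{10}
$$

If $A_j\ne(m-j)b$, this is a nonzero integer, because $mb<B$. That separator then contributes at least $h$ to $\Psi$.

Given a solution, list the first group, one member of $D$, and one separator. Do the same for each further group, and put the rest of $D$ at the end. By (10), every separator has $z_i=0$.

A number candidate $i$ in group $j$ has $e_i=j-1$ and $S_i=(m-j+1)B-c$ for some $0<c\le b$. Hence $z_i=-c-\theta(h-x_i)$, and $|z_i|\le b+1\le2b$. It follows that $\Psi\le mb\cdot4b^2=h/3$. ∎

In the next theorem, an *approximation scheme* is an algorithm that, given $\varepsilon$, either outputs a number in $[(1-\varepsilon)\mathsf{opt},\mathsf{opt}]$ or executes a deterministic strategy of value at least $(1-\varepsilon)\mathsf{opt}$. ETH (Impagliazzo and Paturi, 2001) implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

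**Theorem 10.** *Fix $k\ge2$, and restrict the sequential hiring problem to values in $[1,3]$.*

1. *Deciding whether $\mathsf{opt}$ is at least a given threshold is strongly NP-hard.*
2. *Unless P = NP, no approximation scheme runs in time polynomial in the input length and $1/\varepsilon$.*
3. *Under ETH, there is a $c>0$ such that no approximation scheme runs in time $2^{\varepsilon^{-c}}$ times a polynomial in the input length.*

*Proof.* First let $k=2$. Define

$$
\tau=V_0-\eta^3\Big(\Phi_0+\frac{\delta}{2B}\Big(\frac{3h}4-1\Big)\Big)+2\mu^4,\qquad \Gamma=\frac{\eta^3\delta}{32}=4\mu^4 .
$$

Both are computable in polynomial time, and $1/\Gamma$ is a polynomially bounded integer.

If a regular $\sigma$ does not encode a partition, Claim 8 and Lemma 9 give $\Psi+E\ge3h/4-1$. By Lemma 7, $V(\sigma)\le\tau$. So if the 3-Partition instance has no solution, Lemma 6 gives $\mathsf{opt}\le\tau$.

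If it has a solution, some regular $\sigma$ has $\Psi+E\le5h/12+1$. The two bounds on $\Psi+E$ differ by $h/3-2\ge B/8$. Therefore

$$
\mathsf{opt}\ge\tau+\frac{\eta^3\delta}{16}-4\mu^4=\tau+\Gamma .
$$

Taking as threshold the multiple of $\Gamma$ in $(\tau,\tau+\Gamma]$ proves part 1.

An estimate of $\mathsf{opt}$ from below with error at most $\Gamma/2$ also decides the instance. So does a deterministic strategy that loses at most $\Gamma/2$. Indeed, if a solution exists, the value of such a strategy exceeds each of $1/2$, $\mathsf{opt}-\delta\eta/4$ and $\tau$. By Lemma 6, its opening $\sigma$ is regular and has $V(\sigma)>\tau$, so $\sigma$ encodes a partition. We can find and check the opening by running the strategy once with all risky candidates inactive.

For $k>2$, add $k-2$ candidates with probability 1 and value 3, and extend the deadline by $k-2$. Any strategy for the original instance can then gain an extra $3(k-2)$.

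Conversely, given a strategy for the new instance, simulate it but make only its offers to the original candidates. Stop after two of them accept or $t$ of them have received offers. On every run this omits at most $k-2$ hires, each of value at most 3. So the optimum increases by exactly $3(k-2)$, and strategies transfer back without increasing their additive error. This proves part 1 for all $k\ge2$.

The optimum is at most $3k$, so an approximation scheme run with $\varepsilon=\Gamma/(6k)$ decides 3-Partition. This proves part 2. Finally, compose our reduction with a polynomial reduction from 3-SAT to unary 3-Partition. A formula on $\nu$ variables yields an instance of polynomial size with $1/\varepsilon=O(\nu^{C})$ for some constant $C$. Part 3 follows with any $c<1/C$. ∎

## 4. Conclusions

The sequential hiring problem is solvable in polynomial time for one position and strongly NP-hard for two or more. For any number of positions, a dynamic program over a few sorted lists, or the value-ordered strategy when $k$ is large, comes within a factor $1-\varepsilon$ of the adaptive optimum in time singly exponential in a power of $1/\varepsilon$. The constant $c$ supplied by our reduction is small, and finding the right power of $1/\varepsilon$ remains open. We have not addressed the parallel and knapsack variants of Raghavan et al.

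## References

Agnetis, A., Leus, R., Perneel, E., and Salvadori, I. The unreliable job selection and sequencing problem. arXiv:2511.17105, 2025.

Agrawal, S., Sethuraman, J., and Zhang, X. On optimal ordering in the optimal stopping problem. In *EC*, 2020.

Bhalgat, A., Goel, A., and Khanna, S. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

Dütting, P., Gergatsouli, E., Rezvan, R., Teng, Y., and Tsigonias-Dimitriadis, A. Prophet secretary against the online optimal. In *EC*, 2023.

Epstein, B. and Ma, W. Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 2024. Numbering follows arXiv:2210.04059.

Fu, H., Li, J., and Xu, P. A PTAS for a class of stochastic dynamic programs. In *ICALP*, 2018.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. W. H. Freeman, 1979.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

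Li, J. and Yuan, W. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

Raghavan, M., Purohit, M., and Gollapudi, S. Hiring under uncertainty. In *ICML*, 2019. arXiv:1905.02709.

Segev, D. and Singla, S. Efficient approximation schemes for stochastic probing and prophet problems. In *EC*, 2021.

Segev, D. and Stein, U. Approximation schemes for sequential hiring problems. Preprint, 2026. (Cited from memory; no proof here depends on it.)

## A. Appendix: Deferred Proof

*Proof of Claim 8.* Write $\equiv$ for equality up to a term that does not depend on the order $\sigma$. Every term dropped below is an explicit sum over at most three candidates at a time, so their total $\Phi_0$ is computable in polynomial time. Sums over $i$ range over $X$. Recall that a member of $D$ has $x=y$, $x'=1$ and $s'=2$, while $i\in X$ has $x'_i=x_i$ and $s'_i=1+\xi_i\le2$.

**The terms without $\xi$.** Let $\Phi_1$ be the value of $\Phi$ with every $\xi_i$ set to zero. There are three kinds of triples.

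- A triple within $X$, or within $D$, contributes the same amount in every order.
- A triple consisting of $i,l\in X$ and one member of $D$ contributes $yx_ix_l$ if the member of $D$ comes first, and $x_ix_l$ otherwise. The excess, summed over these triples, is $\delta\sum_ix_ie_iS_i$.
- A triple consisting of $i\in X$ and two members of $D$ contributes $2x_i$ if $i$ comes first, and $yx_i$ otherwise. Since $2-y=\delta B$, the total excess is $\delta B\sum_ix_i\binom{d-e_i}{2}$.

The term of $\Phi$ involving $g$ is $\equiv g\sum_ix_ie_i$. Using

$$
\binom{d-e}{2}=\binom d2-e\Big(d-\frac12\Big)+\frac{e^2}2
$$

and the definition of $g$, we obtain

$$
\Phi_1\equiv\delta\sum_ix_i\Big(\frac B2e_i^2+e_iS_i-\gamma e_i\Big). \tag{11}
$$

**The terms with $\xi$.** Let $Y_i=mB-S_i-x_i+ye_i$ be the total size of all candidates before $i$. Group the triples by their last two members.

If these are $i\in X$ and a member of $D$, the added contribution is $\xi_ix_i$ times the total size before the earlier of the two. Summed over $D$, this lies between $(d-e_i)\xi_ix_iY_i$ and $d\xi_ix_iY_i$.

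If they are $i,l\in X$ with $i$ earlier, the added contribution is $Y_ix_ix_l\min(\xi_i,\xi_l)$. Summed over $l$, this lies between $0$ and $mB\,\xi_ix_iY_i$. Therefore

$$
\Phi-\Phi_1=\sum_id\xi_ix_iY_i+\frac{\delta}{2B}E,\qquad |E|\le\frac{2B}{\delta}\sum_i\xi_ix_iY_i(e_i+mB). \tag{12}
$$

By the definition of $\xi_i$,

$$
\sum_id\xi_ix_iY_i\equiv\delta\sum_ix_i\Big(\theta x_ie_i-\frac\theta yx_iS_i\Big). \tag{13}
$$

**Completing the square.** We have

$$
\frac{z_i^2}{2B}=\frac B2e_i^2+e_i(S_i+\theta x_i-\gamma)+\frac{(S_i+\theta x_i-\gamma)^2}{2B}.
$$

Combining (11)–(13) gives

$$
\frac{\Phi}{\delta}\equiv\frac{\Psi+E}{2B}-\frac1{2B}\sum_ix_i(S_i+\theta x_i-\gamma)^2-\frac\theta y\sum_ix_i^2S_i. \tag{14}
$$

The sums $\sum_i\big((S_i+x_i)^2-S_i^2\big)$ and $\sum_i\big((S_i+x_i)^3-S_i^3\big)$ telescope. Hence $\sum_ix_iS_i\equiv0$ and $\sum_ix_iS_i^2\equiv-\sum_ix_i^2S_i$. It follows that

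$$
\sum_ix_i(S_i+\theta x_i-\gamma)^2\equiv(2\theta-1)\sum_ix_i^2S_i .
$$

Since $(1-2\theta)/(2B)=\theta/y$, the last two terms of (14) cancel up to a constant. This proves the identity in the claim.

**The error.** We have $(2B/\delta)\xi_i\le x_i/d\le B/d$ and $Y_i\le2(e_i+mB)$. Also $Be_i\le|z_i|+\gamma$, which gives $e_i\le|z_i|+mB$. By (12),

$$
|E|\le\frac{2B}d\sum_ix_i\big(|z_i|+2mB\big)^2\le\frac{4B}{d}\Psi+\frac{16m^3B^4}{d}\le\frac\Psi4+1 . \qquad ∎
$$
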